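# Implicit Rank Minimization: Tight Rank Bounds for Greedy Low-Rank Learning under RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy low-rank learning (GLRL) fits a matrix $W=UU^\top$ by repeatedly appending a tiny column to $U$ and running gradient flow until it stalls. It was proposed as a description of the implicit bias of matrix factorization, but how well it minimizes rank has remained open outside nearly isometric problems. We show that for every convex loss with restricted condition number $\kappa$, GLRL matches the loss of any given positive semidefinite matrix of rank $r$ using $O(\kappa r)$ columns, and that this is tight. The bound has no dependence on the accuracy, and it lies below the $\Theta(\kappa^2r)$ columns needed to remove spurious local minima. The same guarantee holds for a single run of gradient flow on an analytic loss, if the columns start at widely separated scales. It fails at equal scales: gradient flow from a vanishing multiple of the identity can miss the planted matrix, however small the restricted isometry constant.

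## 1 Introduction

Many models are trained in factored form, with more parameters than the data can determine. The solution is then selected by the optimizer. The standard test case is matrix sensing, where a positive semidefinite matrix is to be recovered from a few linear measurements. Gradient descent on a factorization $UU^\top$, started near zero, tends to return a solution of low rank even though nothing in the objective asks for one.

Gunasekar et al. (2017) conjectured that the selected solution has minimum nuclear norm. Razin and Cohen (2020) argued that rank is the better measure. Li, Luo and Lyu (2021) refuted the conjecture and proposed a mechanism, *greedy low-rank learning* (GLRL). Given a convex loss $f$, it adds one tiny column to $U$ in the direction of steepest decrease, follows gradient flow on $f(UU^\top)$ to a stationary point, and repeats. Under alignment hypotheses, they showed that gradient flow from a vanishing initialization follows this path.

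Rank minimization contains sparse regression, so it is hard even to approximate (Natarajan, 1995; Foster et al., 2015). The usual remedy is to bound the *restricted condition number* $\kappa$ of the loss, for instance through the restricted isometry property (RIP). Even then the factored problem is difficult. When the optimum has rank $r$, spurious local minima can persist until $U$ has about $\kappa^2r/4$ columns (R. Y. Zhang, 2025).

Li, Luo and Lyu present GLRL as a heuristic. This leaves open the question on which the rank explanation of implicit bias depends: how many columns does GLRL use before it is as good as a matrix of rank $r$? We show that the answer is $\Theta(\kappa r)$ in the worst case.

### 1.1 Summary of Results

Section 2 treats GLRL. After at most $\lceil104\kappa r\rceil$ phases, its loss is no larger than that of a given rank-$r$ matrix $W^*$. The comparator need not be a minimizer, and its eigenvalues may be arbitrarily spread out. The phases may end at saddle points, and no eigengap is assumed. An example shows that $\kappa r/12$ phases can be necessary. A finite-time variant, which stops each phase at approximate stationarity, needs $\lceil4\kappa r\rceil$ phases.

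The main obstacle is that the new column is tiny, so appending it gains almost nothing. All progress must come from a nonconvex flow in which every column moves. We prove an escape lemma showing that this flow gains a constant fraction of what a full greedy step guarantees. The fraction depends neither on the size of the current iterate nor on higher derivatives of $f$.

Section 3 asks whether ordinary gradient flow inherits the guarantee. It does when the columns have random directions and widely separated scales. For the initialization $\sqrt\alpha I$ it does not. We construct a sensing operator satisfying RIP with constant $\delta$ up to rank $\Omega(\delta^2r^2)$, on which the flow interpolates the data and never approaches $W^*$. For large $r$, both GLRL and nuclear norm minimization recover $W^*$ on this instance. So the conjecture of Gunasekar et al. is false even under RIP, and RIP alone does not make gradient flow agree with GLRL.

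### 1.2 Related work

Recovery from a small initialization was proved by Li, Ma and Zhang (2018) for the identity and by Stöger and Soltanolkotabi (2021) for random matrices. Jin et al. (2023) showed that the trajectory follows GLRL. These results need an RIP constant of order at most $r^{-1/2}$, divided by a power of the condition number of $W^*$. For Gaussian measurements, Stöger and Zhu (2025) obtain a sample size linear in $r$, using a spectral initialization of the correct rank.

Adding columns one at a time is also a standard way to run the Burer–Monteiro method (Journée et al., 2010). For general $\kappa$, the available guarantees come from landscape analysis. They concern second-order stationary points and require order $\kappa^2r$ columns (Ha et al., 2020; R. Y. Zhang, 2025).

Greedy rank-one methods with convex refitting reach error $\xi$ at rank $O(\kappa r\log(1/\xi))$, and local search reaches it at rank $O(\kappa^2r)$ (Axiotis and Sviridenko, 2021, building on Shalev-Shwartz et al., 2011). Liu and Barber (2020) attain rank $O(\kappa r)$ with a specially designed singular value thresholding rule. Their condition number involves smoothness at the full working rank, whereas ours involves only rank-one directions. To our knowledge, no accuracy-independent bound linear in $\kappa$ was known for greedy rank-one methods or for unregularized factored gradient methods.

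Pairing an error bound with a progress bound is the classical way to analyze greedy selection (Natarajan, 1995; Shalev-Shwartz et al., 2010). The idea of exploiting the sizes of the comparator's coefficients appears in T. Zhang's (2011) analysis of orthogonal matching pursuit. Ha et al. (2020) also study a stationary point through the spectrum of a gradient step. Our lower bound for GLRL adapts a type of sparse regression example due to Foster et al. (2015).

### 1.3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. The loss $f$ is convex and differentiable on the symmetric $d\times d$ matrices. Set
$$B(W,W')=f(W)-f(W')-\langle\nabla f(W'),W-W'\rangle,\qquad g(W)=\max\{0,\lambda_{\max}(-\nabla f(W))\}.$$
The comparator $W^*\succeq0$ has rank $r\ge1$ and nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$.

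**Definition 1 (Restricted Condition Number).** The loss $f$ is *$(L,\mu,s)$-conditioned*, with $\kappa=L/\mu$, if

1. $B(W+\tau vv^\top,W)\le L\tau^2/2$ for all $W$, all real $\tau$ and all unit vectors $v$;
2. $B(W,W')\ge\frac\mu2\|W-W'\|^2$ whenever $\operatorname{rank}W+\operatorname{rank}W'\le s$.

A linear map $\mathcal A$ satisfies *RIP$(\delta,s)$* if $(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2$ whenever $\operatorname{rank}X\le s$. The loss $\frac12\|\mathcal A(W)-y\|^2$ is then $(1+\delta,1-\delta,s)$-conditioned.

Convexity and the first condition give
$$0\le B(W+\tau vv^\top,W')\le B(W,W')+\tau v^\top(\nabla f(W)-\nabla f(W'))v+L\tau^2/2.$$
Optimizing over $\tau$ and $v$ yields
$$\|\nabla f(W)-\nabla f(W')\|_{\rm op}^2\le2L\,B(W,W').\tag{1}$$
Adding (1) to its copy with $W$ and $W'$ exchanged shows that $\|\nabla f(W)-\nabla f(W')\|_{\rm op}\le L\|W-W'\|_*$.

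By *the flow* we mean
$$\dot U=-\nabla f(UU^\top)\,U,\qquad\text{along which}\qquad\tfrac{d}{dt}f(UU^\top)=-2\|\dot U\|^2.\tag{2}$$
If $U$ has at most $s$ columns, the second condition with $W'=0$ makes the sublevel sets of $f(UU^\top)$ compact. The flow then exists for all time and has limit points. Each of them is *stationary*, meaning that $\nabla f(UU^\top)U=0$.

Section 3 uses three classical facts.

- **(F1)** A bounded gradient trajectory of a real-analytic function converges (Łojasiewicz, 1984).
- **(F2)** A real-analytic function has finitely many critical values on a compact set (Souček and Souček, 1972).
- **(F3)** For a polynomial and a ball, a single constant bounds the lengths of all gradient trajectories contained in the ball (Kurdyka, 1998, Theorem 2).

## 2 Greedy Low-Rank Learning

### 2.1 Algorithm

We use the continuous-time form of the algorithm of Li, Luo and Lyu (2021). It is given neither $r$, $L$ nor $\mu$.

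> **Algorithm 1: GLRL**
>
> **Input:** a scale $\varepsilon>0$. Let $U_0$ have no columns, and let $W_0=0$.
>
> For $k=0,1,2,\dots$:
> 1. Let $g_k=g(W_k)$. If $g_k=0$, stop.
> 2. Let $u_k$ be any unit top eigenvector of $-\nabla f(W_k)$.
> 3. Run the flow from $[U_k,\sqrt\varepsilon\,u_k]$, and let $U_{k+1}$ be any limit point.
> 4. Set $W_{k+1}=U_{k+1}U_{k+1}^\top$.

The matrix $W_k$ has rank at most $k$. The algorithm stops exactly when $W_k$ minimizes $f$ over the positive semidefinite cone.

### 2.2 Main Result

**Theorem 2.** *Let $f$ be $(L,\mu,K+r)$-conditioned, where $K=\lceil104\kappa r\rceil$. If $\varepsilon\le\lambda_r/(2\kappa)$, then Algorithm 1 satisfies*
$$f(W_k)\le f(W^*)\quad\text{for some }k\le K.$$
*For arbitrary $\varepsilon>0$, the same holds with an additive error $\kappa Lr\varepsilon^2/2$.*

In noiseless sensing, $y=\mathcal A(W^*)$, the conclusion and RIP force $W_k=W^*$, and the algorithm stops there. Hence GLRL recovers $W^*$ exactly under *any* RIP constant $\delta<1$, provided it holds up to rank $O(r/(1-\delta))$. In particular, $O(rd)$ Gaussian measurements suffice, since $O(sd)$ of them give RIP$(1/2,s)$ with high probability (Candès and Plan, 2011).

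The dependence on $\kappa r$ cannot be improved.

**Theorem 3.** *For all integers $p,r\ge1$ there is a quadratic loss, with a minimizer $W^*\succeq0$ of rank $r$, that is $(L,\mu,s)$-conditioned for every $s$ with $\kappa=9p+3$ and has the following property. For every $\varepsilon>0$ and every $k\le pr$, Algorithm 1 has $\operatorname{rank}W_k=k$ and $f(W_k)>f(W^*)$.*

For computation, one can append a larger column and stop each phase early.

**Theorem 4.** *Replace step 3 by any method that starts at $[U_k,\sqrt{g_k/L}\,u_k]$, does not increase the loss, and returns $U$ with $\|\nabla f(UU^\top)U\|\le\eta$. Let $f$ be $(L,\mu,K+r)$-conditioned, where $K=\lceil4\kappa r\rceil$. Then for some $k\le K$,*
$$f(W_k)\le f(W^*)+\eta\sqrt{2Kg_0/\mu}+3\mu^{1/3}\eta^{2/3}\operatorname{tr}W^*.$$

Gradient descent with a small constant step is such a method, and it takes $O(\eta^{-2})$ steps by the usual descent lemma. Higher accuracy thus costs running time but no extra rank.

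### 2.3 Sketch of Proof

The usual greedy analysis bounds the error by a multiple of $rg^2/\mu$. This gives geometric convergence, and with it a factor logarithmic in the accuracy. At a stationary point we can use the smaller function
$$\Phi(g)=\sum_{i=1}^r\Big(g\lambda_i-\frac\mu2\lambda_i^2\Big)_+\ \le\ \frac{rg^2}{2\mu}.$$

**Lemma 5 (Error at Stationary Points).** *Let $f$ be $(L,\mu,s)$-conditioned, and let $W=UU^\top$ have rank at most $s-r$. If $\|\nabla f(W)U\|\le\eta$, then*
$$f(W)-f(W^*)\le\Phi(g(W))+\eta\|U\|+3\mu^{1/3}\eta^{2/3}\operatorname{tr}W^*.$$

Next we bound the progress of a phase. We allow some slack in the starting point, which Section 3 will need.

**Definition 6.** Let $\bar U$ be stationary with last column zero. Put $\bar W=\bar U\bar U^\top$, and suppose $g=g(\bar W)>0$. A matrix $U$ with last column $c$ is a *launch point* for $\bar U$ if $n=\|U-\bar U\|$ satisfies
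$$0<n^2\le\frac g{50L},\qquad f(\bar W)-f(UU^\top)\ge0.99\,gn^2,\qquad u^\top c\ge0.99\,n$$
for some unit top eigenvector $u$ of $-\nabla f(\bar W)$.

**Lemma 7 (Escape).** *Let $f$ be $(L,\mu,s)$-conditioned, and let $\bar U$ have at most $s$ columns. The flow from any launch point for $\bar U$ reaches loss at most $f(\bar W)-g^2/(52L)$.*

The proof shows that the distance from $\bar U$ cannot grow much faster than $e^{gt}$. By (1), the gradient then stays nearly constant until the new column has squared norm of order $g/L$. Moving the column that far at that speed dissipates the claimed amount of loss.

The last lemma charges $O(\kappa)$ phases to each eigenvalue of $W^*$, whatever its size.

**Lemma 8 (Counting).** *Let $\gamma>0$, $e_0,\dots,e_K>0$ and $g_0,\dots,g_{K-1}\ge0$. Suppose that $e_k\le\Phi(g_k)$ and $e_k-e_{k+1}\ge\gamma g_k^2$ for all $k<K$. Then $K<2r/(\gamma\mu)$.*

Theorems 2 and 4 follow by taking $\gamma=1/(52L)$ and $\gamma=1/(2L)$. Appendix A has the full proofs.

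## 3 Gradient Flow

### 3.1 Initializations

We now fix the number of columns and run the flow once. We compare two ways of starting near zero.

A *staggered* initialization is $U(0)=[\beta_1z_1,\dots,\beta_Kz_K]$ with $\beta_1\gg\dots\gg\beta_K>0$. We say that a property holds for *generic staggered initializations* if it holds whenever the columns are chosen in order as follows. First $z_k$ is any vector outside a certain proper subspace, and then $\beta_k$ is any number below a certain positive threshold. The subspace and the threshold may depend on the instance and on all earlier choices. Independent Gaussian directions qualify almost surely.

The *uniform* initialization is $U(0)=\sqrt\alpha\,I_d$ with $\alpha\to0$, as in Gunasekar et al. (2017) and Li, Ma and Zhang (2018).

### 3.2 Main Results

**Theorem 9.** *Let $f$ be real-analytic and $(L,\mu,K+r)$-conditioned, where $K=\lceil104\kappa r\rceil$. For generic staggered initializations with $K$ columns, the flow converges to a point $U$ with $f(UU^\top)\le f(W^*)$.*

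For large $\kappa$, this number of columns is in the range where spurious local minima can exist.

*Proof.* The following lemma is proved in Appendix B.

**Lemma 10.** *Let $U(t)$ be a trajectory with fewer than $K$ columns and limit $U_\infty$, where $g(U_\infty U_\infty^\top)>0$. For every $z$ outside a proper subspace and all sufficiently small $\beta>0$, the flow from $[U(0),\beta z]$ passes through a launch point for $[U_\infty,0]$.*

Let $W_k$ be the limit of $UU^\top$ when the flow is run from the first $k$ columns alone. It exists by (F1). Put $e_k=f(W_k)-f(W^*)$.

While $e_k>0$, Lemma 5 gives $e_k\le\Phi(g(W_k))$, so $g(W_k)>0$. Lemmas 10 and 7 then give $e_k-e_{k+1}\ge g(W_k)^2/(52L)$. By Lemma 8, $e_k\le0$ for some $k\le K$.

Suppose that $e_k\le0$ and $k<K$. Continuity of the flow on finite time intervals and monotonicity of the loss give $e_{k+1}\le o(1)$ as $\beta_{k+1}\to0$. By (F2), applied on a compact sublevel set, $e_{k+1}\le0$ once $\beta_{k+1}$ is small enough. Hence $e_K\le0$. ∎

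**Theorem 11.** *Let $J\ge6$ and $q\ge1$ be integers, and let $r=(J+1)q$. For arbitrarily large $d$, there are a linear map $\mathcal A$ and a matrix $W^*\succeq0$ of rank $r$, with $\lambda_1/\lambda_r=2^{J+2}$, such that:*

1. *$\mathcal A$ satisfies RIP$(\delta,\ \delta^2(J+1)r/144)$ for every $\delta\in(0,1)$.*
2. *$W^*$ is the unique positive semidefinite solution of $\mathcal A(W)=\mathcal A(W^*)$ of minimum nuclear norm.*
3. *For $f(W)=\frac12\|\mathcal A(W-W^*)\|^2$ and all small $\alpha$, the flow from $\sqrt\alpha I$ converges to zero loss at a matrix of rank at least $d/3$. Moreover,*
$$\inf_{t\ge0}\|U(t)U(t)^\top-W^*\|_{\rm op}\ge\lambda_r-\alpha^{1/2-o(1)}.$$

Taking $q=1$ gives failure under RIP$(\delta,\delta^2r^2/144)$. Taking $J\ge144C/\delta^2$ gives failure under RIP$(\delta,Cr)$, with $\lambda_1/\lambda_r$ independent of $r$.

The construction adds a decoy block, which grows slightly while each eigenvalue of $W^*$ is being learned. The matrices driving it anticommute, and as a result the $J$ small growth exponents add up. The decoy therefore fits the last measurement before the last component of $W^*$ can.

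*Proof.* **Construction.** Let $\sigma_j=2^{-j}$ for $1\le j\le J$, and let $\sigma_0=\sigma_J/8$. Define $\hat\rho(\tau)\in\mathbb R^J$ by $\hat\rho_j(\tau)=\sigma_j\mathbf 1\{\tau<1/\sigma_j\}$, and set
$$S=\int_0^\infty\|\hat\rho(\tau)\|\,d\tau\ge\frac J2,\qquad a=\frac1{S+1/2}\le\frac2{J+1}.$$
Let $m\ge\max\{2r,q/a^2\}$ be a multiple of $2^J$, and let $d=r+m$. Split the first $r$ coordinates into blocks of size $q$, with projectors $P_0,\dots,P_J$. On the last $m$ coordinates, let $\Gamma_0$ be the identity, and take the Jordan–Wigner matrices
$$\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{m/2^j},\qquad1\le j\le J.$$
These are symmetric and traceless, and $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\cdot\mathbf 1\{i=j\}\,\Gamma_0$ for $i,j\ge1$. Define
$$W^*=\sum_{j=0}^J\sigma_jP_j,\qquad\mathcal A(X)=X+\sum_{j=0}^J\langle\Gamma_j,X\rangle\Big(\frac aqP_j-\frac1m\Gamma_j\Big).$$

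**Restricted isometry.** Anticommutation gives $\|\sum_{j=0}^Jx_j\Gamma_j\|_{\rm op}\le\sqrt2\|x\|$. By duality, $\sum_j\langle\Gamma_j,X\rangle^2\le2\|X\|_*^2\le2s\|X\|^2$ when $\operatorname{rank}X\le s$. The matrices $\frac aqP_j-\frac1m\Gamma_j$ are mutually orthogonal, with squared norm at most $2a^2/q$. Therefore
$$\|\mathcal A(X)-X\|\le2a\sqrt{s/q}\,\|X\|\le4\sqrt{\frac s{(J+1)r}}\,\|X\|.$$
For the stated $s$ this is at most $\frac\delta3\|X\|$, which proves part 1.

**An invariant subspace.** Consider the matrices
$$W=\sum_{j=0}^Jw_jP_j+\frac qm\sum_{j=0}^Jz_j\Gamma_j,\tag{3}$$
and put $\rho_j=\sigma_j-w_j-az_j$. Then
$$\mathcal A(W^*-W)=\sum_{j=0}^J\rho_jP_j,\qquad-\nabla f(W)=\sum_{j=0}^J\rho_j(P_j+a\Gamma_j).$$
Write $z=(z_1,\dots,z_J)$ and $\rho=(\rho_1,\dots,\rho_J)$, so that $f(W)=\frac q2(\rho_0^2+\|\rho\|^2)$. The last block of $W$ has eigenvalues $\frac qm(z_0\pm\|z\|)$, each sign occurring $m/2$ times.

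By the formula for $\mathcal A$, every solution of $\mathcal A(W)=\mathcal A(W^*)$ has the form (3), with $w_j=\sigma_j-az_j$. If it is positive semidefinite, then $z_0\ge\|z\|$ and
$$\operatorname{tr}W-\operatorname{tr}W^*\ge qz_0\big(1-a(1+\sqrt J)\big).$$
Since $a(1+\sqrt J)<1$ for $J\ge6$, part 2 follows.

The flow gives $\dot W=-\nabla f(W)W-W\nabla f(W)$. This preserves the subspace (3), which contains $\alpha I$. After rescaling time by a factor of 2,
$$\dot w_j=\rho_jw_j,\qquad\dot z_0=a(\rho_0z_0+\langle\rho,z\rangle),\qquad\dot z=a(\rho_0z+z_0\rho),$$
with $w_j(0)=\alpha$, $z_0(0)=\alpha m/q$ and $z(0)=0$. The matrix $U(t)$ stays invertible, so $w_j>0$ and $z_0>\|z\|$. Put $v=z/z_0$. Then $\|v\|<1$, and
$$\dot v=a(\rho-\langle\rho,v\rangle v),\qquad\log z_0(t)=\log\frac{\alpha m}q+a\log\frac{w_0(t)}\alpha+a\int_0^t\langle\rho,v\rangle.\tag{4}$$

**The trajectory.** From now on, implicit constants depend on the instance but not on $\alpha$ or $t$. The loss decreases, so every $\rho_j$ is $O(1)$. Since $w_0+az_0=\sigma_0-\rho_0$, it follows that $w_0$, $z_0$, $z$ and then all $w_j$ are $O(1)$. Thus the trajectories for all small $\alpha$ lie in one ball.

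Let $\Lambda=\log(1/\alpha)$ and $t_1=2\Lambda/\sigma_J=\Lambda/(4\sigma_0)$. Since $\rho_0\le\sigma_0$, we have $w_0\le\alpha^{3/4}$ on $[0,t_1]$. The next lemma is proved in Appendix B.

**Lemma 12.** *As $\alpha\to0$, we have $z_0(t_1)\to0$, $\rho(t_1)\to0$ and $\int_0^{t_1}\langle\rho,v\rangle=S\Lambda+O(\sqrt\Lambda)$.*

In particular $\rho_0(t_1)\to\sigma_0$. For small $\alpha$ and all $t\ge t_1$, monotonicity of the loss gives $\rho_0^2+\|\rho\|^2\le4\sigma_0^2$. Hence $az_0\le3\sigma_0$, and
$$w_j\ge8\sigma_0-2\sigma_0-3\sigma_0=3\sigma_0\qquad(j\ge1).$$
It follows that $\|\nabla f(W)U\|^2\ge3q\sigma_0\|\rho\|^2$. By (F3), $\int_{t_1}^\infty\|\rho\|=O(1)$.

Substitute this bound and Lemma 12 into (4), and use $z_0=O(1)$ and $aS=1-a/2$. We obtain
$$\log w_0(t)\le-\Lambda/2+O(\sqrt\Lambda)\qquad\text{for all }t\ge t_1.$$
Since $\lambda_r=\sigma_0$, this proves the inequality in part 3.

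Finally, the flow converges by (F1), and $\rho\to0$ because $\|\rho\|$ is integrable. A positive limit for $\rho_0$ would make $w_0$ unbounded. A negative limit would give $w_0\to0$, then $z_0\to0$ by (4), and so $\rho_0\to\sigma_0>0$. The loss therefore tends to zero. In the limit $az_0=\sigma_0-w_0>0$, so the rank is at least $m/2\ge d/3$. ∎

## 4 Conclusions and Future Work

Under a restricted condition number $\kappa$, GLRL exceeds the rank of a comparator by a factor of $\Theta(\kappa)$ in the worst case before matching its loss. Whether gradient flow shares this guarantee depends on the relative scales of the initial columns.

Several questions remain. Theorem 9 gives no quantitative bound on the scales, and it would be useful to know whether a geometric sequence suffices. Theorem 11 concerns the identity initialization and a designed operator, so it leaves open the case of Gaussian measurements. It also leaves open whether RIP up to rank $O(r\log(2\lambda_1/\lambda_r))$ suffices for the uniform initialization. For deeper factorizations, an analogue of Lemma 7 is needed.

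## A Proofs for Greedy Low-Rank Learning

**Proof of Lemma 5.** Write $G=\nabla f(W)$ and $g=g(W)$. The bound $B(W^*,W)\ge\frac\mu2\|W^*-W\|^2$ rearranges to
$$f(W)-f(W^*)\le\langle G,W\rangle+\langle\mu W-G,W^*\rangle-\frac\mu2\|W\|^2-\frac\mu2\|W^*\|^2.\tag{5}$$
The first term is $\langle GU,U\rangle\le\eta\|U\|$.

Let $\theta=(\eta/\mu)^{2/3}$. Let $P$ project onto the eigenvectors of $W$ with eigenvalue above $\theta$, and let $Q=I-P$. If $\eta>0$, then $W\succeq\theta P$ gives $\|GP\|\le\eta/\sqrt\theta=\mu\theta$. If $\eta=0$, then $GP=0$ and the same bound holds. Since $G=QGQ+GP+PGQ$,
$$\mu W-G\preceq M+3\mu\theta I,\qquad\text{where }M=\mu PW+gQ.$$
The eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $M$ are of two kinds. There is one value $\mu w$ for each eigenvalue $w>\theta$ of $W$, counted with multiplicity, and the rest equal $g$. By von Neumann's trace inequality,
$$\langle M,W^*\rangle-\frac\mu2\|W^*\|^2\le\sum_{i=1}^r\Big(\nu_i\lambda_i-\frac\mu2\lambda_i^2\Big).$$
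A term of the first kind is at most $\mu w^2/2$, so these terms total at most $\frac\mu2\|W\|^2$. Terms of the second kind total at most $\Phi(g)$. Substituting into (5) proves the lemma. ∎

**Proof of Lemma 7.** Along the flow, write
$$W=UU^\top,\quad G=\nabla f(W),\quad V=U-\bar U,\quad n=\|V\|,\quad D=f(\bar W)-f(W).$$
Let $\bar G=\nabla f(\bar W)$. Since $\bar G\bar U=0$,
$$D+B(W,\bar W)=-\langle\bar G,VV^\top\rangle\le gn^2.\tag{6}$$
By (2), $\dot D=2\|\dot U\|^2$. So $D$ stays positive, and by (6) so does $n$.

*Growth of the distance.* Let $h=D/n^2\in(0,g]$ and $\ell=\dot n/n$. Since $|\dot n|\le\|\dot U\|$,
$$\dot h\ge2\ell(\ell-h)\ge2g(\ell-g).$$
For $\ell\ge0$, the second inequality follows from $h\le g$ and $(\ell-g)^2\ge0$. For $\ell<0$, its left side is positive and its right side is negative. We integrate and use $h(t)-h(0)\le0.01g$ to get
$$n^2\le e^{0.01}N^2,\qquad\text{where }N(t)=n(0)e^{gt}.$$

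*Growth of the last column.* By (1) and (6), $\|G-\bar G\|_{\rm op}\le\sqrt{2Lg}\,n$. The last column satisfies $\dot c=-Gc$ and $\|c\|\le n$. Put $y=u^\top c$ and $b=e^{0.01}\sqrt{2L/g}$. Then
$$\dot y\ge gy-\sqrt{2Lg}\,n^2\ge g(y-bN^2).$$
Hence $\frac d{dt}(y/N)\ge-b\dot N$, and so $y/N\ge0.99-bN$. Substituting back gives
$$\dot y\ge gN(0.99-2bN).$$

*Dissipation.* Let $N_*=0.99/(2b)$. It exceeds $n(0)$, because $n(0)^2\le g/(50L)$. We use $\dot D\ge2\dot y^2$ and $dt=dN/(gN)$. At the time when $N=N_*$,
$$D\ge0.99\,g\,n(0)^2+2g\int_{n(0)}^{N_*}N(0.99-2bN)^2\,dN\ge\frac{0.99^4g}{24b^2}-0.01\,g\,n(0)^2.$$
The right side is at least
$$\Big(\frac{0.99^4e^{-0.02}}{48}-\frac1{5000}\Big)\frac{g^2}L\ge\frac{g^2}{52L}.\qquad∎$$

**Proof of Lemma 8.** The function $\Phi$ vanishes on $[0,\mu\lambda_r/2]$ and increases strictly from there to infinity. Let $\psi$ be its inverse on $(0,\infty)$. For $x\in[e_{k+1},e_k]$ we have $\psi(x)\le g_k$, so
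$$\gamma\le\frac{e_k-e_{k+1}}{g_k^2}\le\int_{e_{k+1}}^{e_k}\frac{dx}{\psi(x)^2}.$$
Sum over $k$ and substitute $x=\Phi(g)$:
$$\gamma K<\int_0^\infty\frac{\Phi'(g)}{g^2}\,dg=\sum_{i=1}^r\lambda_i\int_{\mu\lambda_i/2}^\infty\frac{dg}{g^2}=\frac{2r}\mu.\qquad∎$$

**Proof of Theorem 2.** Let $e_k=f(W_k)-f(W^*)$. We show that $e_k\le\Phi(L\varepsilon)$ for some $k\le K$. This suffices, because $\Phi(L\varepsilon)\le\kappa Lr\varepsilon^2/2$, and $\Phi(L\varepsilon)=0$ when $\varepsilon\le\lambda_r/(2\kappa)$.

Suppose not. For each $k\le K$ that is reached, Lemma 5 gives $\Phi(g_k)\ge e_k>\Phi(L\varepsilon)$. So $g_k>L\varepsilon$, and the algorithm does not stop.

Let $k<K$. Appending the new column decreases the loss by at least $g_k\varepsilon-L\varepsilon^2/2$. If $g_k/(50L)\le\varepsilon<g_k/L$, this is already at least $0.0198\,g_k^2/L$. If $\varepsilon<g_k/(50L)$, then $[U_k,\sqrt\varepsilon\,u_k]$ is a launch point for $[U_k,0]$, and Lemma 7 applies. In both cases $e_k-e_{k+1}\ge g_k^2/(52L)$. Lemma 8 now gives $K<104\kappa r$, a contradiction. ∎

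**Proof of Theorem 3.** Let $m=pr$, $d=r+m$, $\nu=1/(9p)$ and $\mu=1/(9p+2)$. Choose $b\in(2\nu,3\nu)^m$ with distinct entries, so that $\|b\|^2\le\nu r$. For a symmetric matrix $X$, let $(x,x')\in\mathbb R^r\times\mathbb R^m$ be its diagonal, $\bar x$ the mean of $x$, and $X_{\rm off}$ its off-diagonal part. Define
$$Q(X)=\nu\|x\|^2+\|x'+\bar xb\|^2+\mu\|X_{\rm off}\|^2.$$
Let $W^*=\operatorname{diag}(1_r,0_m)$ and $f(W)=\frac12Q(W-W^*)$.

Since $\|\bar xb\|^2\le\nu\|x\|^2$, we have $\|x'\|^2\le2\|x'+\bar xb\|^2+2\nu\|x\|^2$. It follows that $Q(X)\ge\mu\|X\|^2$. For a unit vector $v$, the diagonal of $vv^\top$ is a probability vector. The sum of the first two terms of $Q$ is convex and at most 1 on each basis vector, so $Q(vv^\top)\le1+\mu$. We may therefore take $L=1+\mu$, which gives $\kappa=9p+3$.

Suppose that the columns of $U_k$ are $\sqrt{b_j}\,e_{r+j}$ for $j$ in a set $I$ of size $k<m$. Then $-\nabla f(W_k)$ is diagonal. Its first $r$ entries are at most $\nu+\|b\|^2/r\le2\nu$. Entry $r+j$ is $0$ for $j\in I$, and it is $b_j>2\nu$ otherwise.

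The algorithm thus selects $\pm e_{r+j}$ for some $j\notin I$. The flow leaves the old columns fixed. The new column keeps its direction, and its length obeys $\dot c=(b_j-c^2)c$, so it tends to $\sqrt{b_j}$. Signs of columns do not affect $W$, so the description holds by induction for every $k\le m$. For these $k$ we have $\operatorname{rank}W_k=k$ and $f(W_k)\ge\nu r/2>0=f(W^*)$. ∎

**Proof of Theorem 4.** Each phase decreases the loss by at least $g_k^2/(2L)$. For $k\le K$, the second condition of Definition 1 gives
$$0\ge f(W_k)-f(0)\ge-g_0\operatorname{tr}W_k+\frac\mu{2K}(\operatorname{tr}W_k)^2.$$
Hence $\|U_k\|^2=\operatorname{tr}W_k\le2Kg_0/\mu$.

Let $\xi$ be the additive error in the statement, and put $e_k=f(W_k)-f(W^*)-\xi$. Lemma 5 gives $e_k\le\Phi(g_k)$. If $e_k$ were positive for every $k\le K$ reached, the algorithm would not stop, and Lemma 8 would give $K<4\kappa r$. ∎

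## B Proofs for Gradient Flow

**Proof of Lemma 10.** Let $\bar W=U_\infty U_\infty^\top$, $\bar G=\nabla f(\bar W)$ and $g=g(\bar W)$. Let $\Pi$ project onto the top eigenspace of $-\bar G$, and choose $\gamma>0$ so that all other eigenvalues are at most $g-\gamma$. Fix $\theta\in(0,1)$ so small that every vector in the cone
$$\mathcal C=\{c\ne0:\|(I-\Pi)c\|\le\theta\|\Pi c\|\}$$
satisfies $-c^\top\bar Gc\ge0.999\,g\|c\|^2$ and $\|\Pi c\|\ge0.999\|c\|$.

*The linear equation.* Suppose that $\dot c=-G(t)c$ with $\|G(t)-\bar G\|_{\rm op}\le\xi$, where $\xi=\min\{g/20,\gamma\theta^2/8\}$. Differentiating gives three facts.

- (a) On the boundary of $\mathcal C$, the logarithmic derivative of $\|(I-\Pi)c\|/\|\Pi c\|$ is at most $-\gamma+4\xi/\theta<0$. So $\mathcal C$ is forward invariant.
- (b) In $\mathcal C$, we have $\frac d{dt}\log\|c\|\in[0.9g,1.1g]$ and $\frac d{dt}\log\|\Pi c\|\ge g-2\|G-\bar G\|_{\rm op}$.
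- (c) Outside the interior of $\mathcal C$, we have $\frac d{dt}\log\|c\|\le g-\gamma\theta^2/4$.

Take $G(t)=\nabla f(U(t)U(t)^\top)$, which tends to $\bar G$, and let $c_z$ be the solution with $c_z(0)=z$. The vectors $z$ with $\limsup_{t\to\infty}t^{-1}\log\|c_z(t)\|<g$ form a subspace. It is proper: by (a) and (b), a solution that lies in $\mathcal C$ at a late time has exponent $g$. For $z$ outside this subspace, (c) shows that $c_z$ lies in the interior of $\mathcal C$ at arbitrarily late times.

Choose a radius $R$ such that $\nabla f$ is within $\xi$ of $\bar G$ on the $R$-ball of factors around $[U_\infty,0]$. Fix a time $t_0$ at which $c_z$ is interior to $\mathcal C$ and after which $\|U(t)-U_\infty\|\le R/2$.

*The nonlinear flow.* Write the flow from $[U(0),\beta z]$ as $[U(t)+\Delta(t),c(t)]$. It is smooth in $\beta$, with $\Delta$ even and $c$ odd. So for small $\beta$,
$$\Delta(t_0)=O(\beta^2),\qquad c(t_0)=\beta c_z(t_0)+O(\beta^3)\in\mathcal C.$$
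At a point $Y$, the Jacobian of $Y\mapsto-\nabla f(YY^\top)Y$ has quadratic form
$$-\langle\nabla f,\Delta\Delta^\top\rangle-\tfrac12\nabla^2f[E,E],\qquad E=Y\Delta^\top+\Delta Y^\top.$$
By convexity, this is at most $1.1g\|\Delta\|^2$ in the ball. The extra column changes the velocity of the other columns by $O(\|c\|^2)$. Hence, for $t\ge t_0$ and as long as $\|\Delta\|+\|c\|\le R/2$,
$$\tfrac d{dt}\|\Delta\|\le1.1g\|\Delta\|+C\|c\|^2,$$
where the derivative is one-sided at $\Delta=0$. By (a) and (b), $\|c\|^2$ grows at rate at least $1.8g$. The ratio $\|\Delta\|/\|c\|^2$ therefore stays below a constant $C'$ independent of $\beta$.

Consequently, for each small fixed $\varepsilon>0$ and all small $\beta$, there is a time $t_\beta$ at which $c\in\mathcal C$, $\|c\|^2=\varepsilon$ and $\|\Delta\|\le C'\varepsilon$. By (b), $t_\beta\to\infty$ as $\beta\to0$. So for small $\beta$ we also have $\|U(t_\beta)-U_\infty\|\le\varepsilon$.

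At time $t_\beta$, the displacement from $[U_\infty,0]$ is $V=[O(\varepsilon),c]$. Thus $\|V\|^2=\varepsilon+O(\varepsilon^2)$, and the current matrix $W$ satisfies $W-\bar W=O(\varepsilon)$. The identity in (6) gives
$$f(\bar W)-f(W)\ge0.999\,g\varepsilon-O(\varepsilon^2).$$
Also, $u=\Pi c/\|\Pi c\|$ satisfies $u^\top c\ge0.999\sqrt\varepsilon$. If $\varepsilon$ was fixed small enough, this is a launch point. ∎

**Proof of Lemma 12.** For $1\le j\le J$, let $\bar w_j$ solve $\dot{\bar w}_j=(\sigma_j-\bar w_j)\bar w_j$ with $\bar w_j(0)=\alpha$. Then
$$\bar\rho_j(t):=\sigma_j-\bar w_j(t)=\frac{\sigma_j}{1+e^{\sigma_j(t-\tau_j)}},\qquad\tau_j=\frac1{\sigma_j}\log\frac{\sigma_j-\alpha}\alpha=\frac\Lambda{\sigma_j}+O(1).$$
Each $\bar\rho_j$ is positive and decreasing, $\|\bar\rho\|\le1$, and $\bar\rho(t_1)\to0$. Moreover $\int_0^\infty\|\bar\rho(t)-\hat\rho(t/\Lambda)\|\,dt=O(1)$, so
$$\int_0^{t_1}\|\bar\rho\|=S\Lambda+O(1).\tag{7}$$

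*The decoy stays small.* Let $\omega=\alpha^{a/8}$, and let $[0,t_*]$ be the longest initial segment of $[0,t_1]$ on which $z_0\le\omega$. The function $x=\log(w_j/\bar w_j)$ satisfies $\dot x=-(w_j-\bar w_j)-az_j$. The first term has sign opposite to $x$, so $|x|\le\omega t_1$ on $[0,t_*]$. On that interval, therefore,
$$\|\rho-\bar\rho\|\le\omega':=C\omega\Lambda$$
for a constant $C$. By (4), (7) and $w_0\le\alpha^{3/4}$,
$$\log z_0\le(-1+a/4+aS)\Lambda+O(1)=-a\Lambda/4+O(1).$$
For small $\alpha$ this is strictly below $\log\omega$, so $t_*=t_1$. This proves the first two claims.

*The direction $v$ is almost nonnegative.* Let $v^-_j=\max\{-v_j,0\}$ and $\nu=\|v^-\|$. Since $\bar\rho$ has positive entries, $\langle\rho,v\rangle\ge-\nu-\omega'$. By (4) and $a\le1$,
$$\tfrac d{dt}\tfrac{\nu^2}2=-a\langle v^-,\rho\rangle-a\langle\rho,v\rangle\nu^2\le\omega'\nu+(\nu+\omega')\nu^2.$$
Thus $\dot\nu\le3\omega'$ whenever $0<\nu^2\le\omega'$. We have $\nu(0)=0$ and $(3\omega't_1)^2=o(\omega')$, so $\nu\le3\omega't_1$ throughout $[0,t_1]$. Consequently $b:=\langle\bar\rho,v\rangle\ge-3\omega't_1$.

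*The direction $v$ tracks the residual.* By (4),
$$\dot b=\langle\dot{\bar\rho},v\rangle+a(\|\bar\rho\|^2-b^2)+O(\omega').$$
Since $b$ is bounded and $\bar\rho$ has total variation $O(1)$, integration gives $\int_0^{t_1}(\|\bar\rho\|^2-b^2)=O(1)$. Now $(\|\bar\rho\|-|b|)^2\le\|\bar\rho\|^2-b^2$, so the Cauchy–Schwarz inequality yields
$$\int_0^{t_1}(\|\bar\rho\|-|b|)=O(\sqrt\Lambda).$$
By the previous two steps, replacing $|b|$ by $b$, and then $b$ by $\langle\rho,v\rangle$, changes this integral by $O(\omega'\Lambda^2)=o(1)$. Together with (7), this proves the last claim. ∎
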